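# Screened Adaptive Convex Clustering of Generalized Linear Models With a Sharp Thickness Criterion for the Oracle Property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When customers are segmented by their features, each one typically supplies a single response and neighboring segments touch. No method can then be sure to label all $N$ observations, and about $\sqrt N$ wrong labels are enough to invalidate the usual confidence intervals. We ask when the oracle property of adaptive convex clustering can still be attained. Suppose that a neighborhood of volume $m/N$ around any observation contains at least $\varphi(m)$ members of its own cluster, for a regularly growing function $\varphi$. We consider canonical generalized linear models with bounded nondegenerate covariates, features that do not pile up, a fixed number of identifiable clusters of comparable size, and at most $N^{1-\tau}$ observations near the cluster boundaries for some $\tau>0$. If $\sum_m\varphi(m)^2/m^2$ diverges, a screened version of adaptive convex clustering withholds only observations near the boundaries and clusters the rest without error, with probability tending to one. It is also asymptotically equivalent to the oracle maximum likelihood estimator. If the series converges, then already on a lattice, with small $\tau$ and thickness required only for large $m$, no procedure attains either conclusion uniformly. The criterion is the same in every dimension and requires no smoothness of the boundaries.

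**KEYWORDS:** Adaptive weight; Multiscale test; Network lasso; Oracle property; Segmentation

## 1. Introduction

A seller who prices customized products needs a purchase model for each segment of the market, with reliable standard errors. The segments are unknown, and each quote yields one binary outcome. Convex clustering (Hocking et al. 2011; Hallac, Leskovec, and Boyd 2015) addresses such problems by giving each observation its own coefficient vector and penalizing the differences. Chu et al. (2020) added adaptive weights in the spirit of Zou (2006). Their main theorem states an oracle property for generalized linear models (GLMs): the clusters are recovered exactly, and the coefficient estimates have the limit law they would have if the clusters were known.

Other oracle theorems for fusion penalties keep the number of coefficients fixed (Viallon et al. 2016), let the sample size at each site grow (Yoshida, Momoki, and Kawano 2026), or show that the oracle estimator is one local minimizer of a nonconvex objective (Ma and Huang 2017). With one observation per site, Fan and Guan (2018) and Yu, Madrid Padilla, and Rinaldo (2022) bound estimation and partition errors on graphs. Huang and Sang (2025) prove partition consistency for planar regression under conditions on boundary length and shape, and Li and Ma (2026) obtain an oracle rate when the boundary is learned fast enough. These results do not give the oracle limit law.

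The closest result on inference is due to Lee and Wang (2021). They prove root-$N$ normality in a two-regime linear model by discarding observations near an estimated boundary curve, which must be twice continuously differentiable. We borrow the idea of discarding observations, but we do not estimate a boundary.

A separate literature studies the detection of thin sets in noise (Arias-Castro et al. 2008; Berger and Peres 2013; Lev, Peled, and Peres 2015). Chatterjee and Zeitouni (2018) detect a weak planar path of unknown location by iterating a quadratic statistic across scales. Their idea of amplifying the signal from scale to scale underlies our screening step.

This article makes three contributions, under the conditions of Section 3.3.

First, we prove both parts of the oracle property with one observation per site, for clusters that may touch along very irregular boundaries. The clustering statement covers all observations except some near the boundaries, and Section 2 shows that an exception is unavoidable. The estimator is the convex program of Chu et al. (2020), with new weights and a screened sample. Any tuning parameter $\lambda_N\ge1$ is allowed.

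Second, we show that our thickness condition is necessary. For lattice designs, each of the two conclusions is uniformly attainable if and only if
$$\sum_{m\ge1}\frac{\varphi(m)^2}{m^2}=\infty. \tag{1}$$
We know of no earlier criterion of this kind for clustered regression.

Finally, we construct a multiscale statistic that detects any set with suitable covering numbers, connected or not, whenever (1) holds. This includes the critical case $\varphi(m)=\sqrt m$, which is the case of connected clusters on a planar lattice.

Section 2 reviews adaptive convex clustering. Section 3 presents the estimator and the theorems, Section 4 the screening algorithm, and Section 5 examples. Section 6 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. Review of Adaptive Convex Clustering

Observation $i\in\{1,\dots,N\}$ has a fixed clustering feature $v_i\in[0,1]^d$, a covariate $x_i\in\mathbb R^p$, a response $y_i$, and an unknown label $c_i\in\{1,\dots,K\}$. The pairs $(x_i,y_i)$ are independent. Given $x_i$, the response has density $f(y\mid x_i^T\beta^*_{c_i})$ with respect to a nondegenerate measure $\nu$, where
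$$f(y\mid\xi)=\exp\{y\xi-b(\xi)\}$$
and $b$ is finite on $\mathbb R$. This covers logistic regression, Poisson regression, and Gaussian regression with known variance. Write $\mathcal G_k=\{i:c_i=k\}$ and $\ell_i(\beta)=b(x_i^T\beta)-y_ix_i^T\beta$.

Adaptive convex clustering minimizes
$$\sum_i\ell_i(\beta_i)+\lambda_N\sum_{(i,j)\in\mathcal E}\gamma_{ij}\|\beta_i-\beta_j\|, \tag{2}$$
where $\mathcal E$ is a set of pairs and $\gamma_{ij}$ is inversely related to the distance between preliminary estimates at $i$ and $j$. Theorem 1 of Chu et al. (2020) asserts exact recovery and oracle normality when $\lambda_N\to\infty$ and $\lambda_N/\sqrt N\to0$. Its regularity conditions are not listed in the main text of that article.

Exact recovery of every label cannot hold in general. Split a lattice of features into two halves, and then relabel one point on the interface. The two data distributions differ in a single observation, so their total variation distance is a fixed number below one. No estimator can recover both partitions with probability tending to one. We therefore let a method withhold a vanishing fraction of the observations, and require it to make no error on the others.

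## 3. The Proposed Screened Adaptive Convex Clustering

### 3.1. Contamination Problem

If the sample used to estimate $\beta_1^*$ contains $\sqrt N$ members of another cluster, the estimate moves by an amount comparable to its standard error. A flat interface in a $d$-dimensional lattice already touches about $N^{1-1/d}$ observations. So a vanishing misclassification rate is not enough for inference. Thin parts of other clusters must be found and removed.

Define
$$B_i(m)=\{j:\|v_j-v_i\|_\infty\le(m/N)^{1/d}\},$$
a neighborhood with room for about $m$ observations. If $\varphi(m)$ of them come from another cluster, the squared signal-to-noise ratio in that neighborhood is of order $\varphi(m)^2/m$. The series (1) is comparable to the sum of these ratios over dyadic $m$.

### 3.2. The Screened Estimator

Put $J=2\lceil\sqrt{\log N}\rceil$ and $h=2^J$. Thus $h$ grows faster than every power of $\log N$ and slower than every power of $N$. The algorithm of Section 4 returns a retained set $\mathcal R$ and a preliminary estimate $\tilde\beta_i$ for each $i\in\mathcal R$. We set
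$$\gamma_{ij}=\frac1N\left(\frac1{\|\tilde\beta_i-\tilde\beta_j\|+1/h}-\log N\right)_+$$
and solve
$$\hat\beta=\operatorname*{argmin}_{(\beta_i)_{i\in\mathcal R}}\ \sum_{i\in\mathcal R}\ell_i(\beta_i)+\lambda_N\sum_{i<j\in\mathcal R}\gamma_{ij}\|\beta_i-\beta_j\|. \tag{3}$$
As in Zou and Li (2008), the weights vanish when the preliminary estimates are far apart. This is why $\lambda_N$ needs no upper bound.

### 3.3. Consistency Properties and Their Limits

The integers $d,p,K$ are fixed, and $K$ is unknown. Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(2m)/\varphi(m)\to2^\rho$ for some $\rho\in[0,1]$. Let $2\le m_0\le\log^2N$. The labels, coefficients, design, and $m_0$ may depend on $N$, while $A\ge1$ and $\tau\in(0,1)$ are fixed.

Let $q(x,y)\in\mathbb R^K$ have entries
$$q_l(x,y)=\frac{f(y\mid x^T\beta_l^*)}{\sum_k f(y\mid x^T\beta_k^*)}.$$
Write $\mathbb E_{i,l}$ for expectation when $x$ has the law of $x_i$ and $y$ follows model $l$.

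**(C1)** For all $i$ and $k\ne l$: $\|x_i\|\le A$, $\lambda_{\min}(\mathbb E x_ix_i^T)\ge1/A$, $\|\beta_k^*\|\le A$, $\|\beta_k^*-\beta_l^*\|\ge1/A$, and $|\mathcal G_k|\ge N/A$.

**(C2)** For each $k$ there is $u\in[-1,1]^K$ such that $\mathbb E_{i,l}\,u^Tq-\mathbb E_{i,k}\,u^Tq\ge1/A$ for all $i$ and all $l\ne k$.

**(C3)** For $m\ge m_0$, every axis-parallel cube of volume $m/N$ contains at most $Am$ features.

**(C4)** The boundary layer $\partial=\{i:B_i(N^\tau)\not\subset\mathcal G_{c_i}\}$ has at most $N^{1-\tau}$ members.

**(C5)** *(Thickness.)* $|B_i(m)\cap\mathcal G_{c_i}|\ge\varphi(m)$ for all $i$ and all $m_0\le m\le N^\tau$.

Condition (C2) prevents a mixture of the other clusters from imitating cluster $k$. After enlarging $A$, it follows from (C1) when $K=2$. It also holds when the $x_i$ are identically distributed and the $K$ conditional densities are fixed and linearly independent (Section S4).

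Set
$$j_0=\lceil\log_2m_0\rceil,\qquad a_j=\min\{1,\,2^{-j/2}\varphi(2^j)\},\qquad W_N=\sum_{j=j_0}^{J/2}a_j^2 .$$
For fixed $m_0$, grouping the terms of (1) dyadically shows that $W_N\to\infty$ is equivalent to (1). Let $\hat\beta_k^{\rm or}$ be the maximum likelihood estimator computed from all of $\mathcal G_k$, and let
$$\mathbf I_k=\sum_{i\in\mathcal G_k}\mathbb E\{b''(x_i^T\beta_k^*)x_ix_i^T\}.$$

**Theorem 1.** *Assume (C1)–(C5) and $W_N\to\infty$. For every sequence $\lambda_N\ge1$, the estimator (3) has the following properties.*

1. *Consistency in clustering: with probability $1-O(1/N)$, the set $\mathcal R$ contains every observation outside $\partial$, the minimizer is unique, and for all $i,j\in\mathcal R$ we have $\hat\beta_i=\hat\beta_j$ if and only if $c_i=c_j$.*
2. *Asymptotic normality: the common value $\hat\beta_{(k)}$ on $\mathcal R\cap\mathcal G_k$ satisfies $\hat\beta_{(k)}-\hat\beta_k^{\rm or}=o_P(N^{-1/2})$. The vectors $\mathbf I_k^{1/2}(\hat\beta_{(k)}-\beta_k^*)$, $k=1,\dots,K$, converge jointly to independent standard normal vectors.*

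If the clusters are a fixed distance apart in feature space, then $\partial$ is eventually empty, and Theorem 1 gives the two conclusions of Chu et al. (2020) for the whole sample. If they touch, up to $N^{1-\tau}$ observations may be withheld, at no first-order cost in efficiency.

For the converse we use the following *lattice model*. We take $N=n^d$ with $n$ a power of two, and the features are the centers of the $n^d$ congruent subcubes of $[0,1]^d$. The $x_i$ are iid and bounded, with nonsingular second moment. There are $K\ge2$ distinct fixed vectors $\beta_k^*$. Put $\Sigma=\mathbb E\{b''(x^T\beta_1^*)xx^T\}$. For a class of labelings, consider two properties of a possibly randomized procedure.

**(P1)** Along every sequence of labelings in the class, the procedure reports a set $\mathcal R$ with $|\mathcal R|/N\to1$ in probability, and a partition of $\mathcal R$ that is the true one with probability tending to one.

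**(P2)** Along every such sequence, and for every $u\in\mathbb R^p$, the procedure reports $T_N$ such that
$$|\mathcal G_1|^{1/2}(T_N-\beta_1^*-u/\sqrt N)\to_d N(0,\Sigma^{-1})$$
when the first coefficient vector is $\beta_1^*+u/\sqrt N$.

**Theorem 2.** *In the lattice model, fix $0<\tau<1/(d+3)$ and $m_0$. Consider the class of labelings that have cluster sizes at least $N/(4K)$ and satisfy (C4) and (C5).*

1. *If (1) and (C2) hold, the estimator (3) has (P1) and (P2), where $T_N$ is the fitted vector nearest to $\beta_1^*$.*
2. *If (1) fails and $m_0$ is large enough, no procedure has (P1) and no procedure has (P2).*

Part 2 holds however far apart the coefficient vectors are. The lower bound on $m_0$ depends on them and on $\varphi$.

## 4. The Multiscale Screening Algorithm

**Slots.** Divide $[0,1]^d$ into congruent dyadic cells with volume in $[m_0/N,\,2^dm_0/N)$. Give every cell the same number of slots, namely the smallest power of two that is at least $m_0$ and at least every cell count. Put each observation in a slot of its cell and leave the other slots empty. Order the cells by repeatedly halving the cube along coordinates $1,\dots,d$ in turn.

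A *run of level $j$* is a dyadic interval of $2^j$ slots. A *block* is a run of level $J$.

Assign each observation to one of two folds by a fair coin. Attach to each slot a variable $U$, uniform on $[-1,1]$, and an exponential variable $E$ with rate $\sqrt2$. All these auxiliary variables are independent of each other and of the data. Carry out the following steps for each fold $s=1,2$.

**Step 1: candidates.** Divide $[0,1]^d$ into congruent dyadic cubes with volume in $[h^7/N,\,2^dh^7/N)$. In each cube with at least $h^6$ observations, compute the maximum likelihood estimate from its fold-$s$ members, using zero if it does not exist uniquely. Attach that estimate to every observation in the cube.

Let $\eta=h^{-3}\log N$. Call an estimate *popular* if at least $N/\log N$ observations carry estimates within $2\eta$ of it. Choose a maximal family $\theta_1,\dots,\theta_{\tilde K}$ of popular estimates at mutual distances greater than $6\eta$.

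**Step 2: signs.** Define $\tilde q$ as $q$, with the candidates in place of the true vectors. For each candidate $k$ and each $u$ in the grid $[-1,1]^{\tilde K}\cap(\lceil\log N\rceil^{-1}\mathbb Z)^{\tilde K}$, put
$$g(x,y)=\frac14\Big\{u^T\tilde q(x,y)-\int u^T\tilde q(x,y')f(y'\mid x^T\theta_k)\,d\nu(y')\Big\}\in[-\tfrac12,\tfrac12].$$
A slot holding a fold-$s$ observation $i$ receives the value $g=g(x_i,y_i)$. Every other slot receives $g=0$. Set $z=1$ if $U\le g+h^{-2}$ and $z=-1$ otherwise, and put $Z=zE$.

**Step 3: recursion.** Define
$$\varepsilon_j=\begin{cases}0,&j<j_0,\\ a_jW_N^{-3/4},&j_0\le j\le J/2,\\ 0.999\,\varepsilon_{j-1},&J/2<j\le J.\end{cases}$$
Let $\psi(t)=\sqrt{1+t^2}-1$ and $H_j(t)=\psi(\varepsilon_jt)/(20\varepsilon_j)$, with $H_j=0$ if $\varepsilon_j=0$. For a single slot put $Y=Z$. For a run $I$ of level $j$ with halves $I'$ and $I''$, put
$$X_I=\frac{Y_{I'}+Y_{I''}}{\sqrt2},\qquad Y_I=X_I+H_j(X_I)-\kappa_j. \tag{4}$$
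The deterministic constant $\kappa_j$ makes $\mathbb EY_I=0$ when the $Z$'s are iid Laplace with variance one.

**Step 4: retention.** Let $M=h^{201/200}$. The *window* of $i$ consists of the blocks that contain a member of $B_i(M)$. Reject candidate $k$ at $i$ if, for some grid point $u$, either

- at least $\log N$ blocks in the window have $Y\ge h^{1/200}$, or
- some block in the window has $\sum z\ge\sqrt h\log N$.

An observation $i$ *outside* fold $s$ is retained if exactly one candidate $k$ is not rejected at $i$. In that case $\tilde\beta_i=\theta_k$.

Screening each fold with the other is the usual cross-fitting device (Chernozhukov et al. 2018). The convex term in (4) is the source of power: at level $j$ it raises the mean by a relative amount proportional to the signal already collected, while it raises the null variance by a total of only $O(\sum_j\varepsilon_j^2)$.

## 5. Examples

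**Example 1 (the threshold).** In the setting of Theorem 2, the oracle property is attainable for $\varphi(m)=m^\rho$ exactly when $\rho\ge1/2$. If $\varphi(m)=\sqrt m\,(\log m)^{-a}$ for large $m$, it is attainable exactly when $a\le1/2$.

**Example 2 (random features in any dimension).** Let the features be iid with a bounded density, and let the labels be determined by fixed regions $\Omega_k$. Suppose that for some $c,\kappa>0$ and all $r\le1$:

- $P(v\in\Omega_k,\ \|v-w\|_\infty\le r)\ge cr^d$ for all $w\in\Omega_k$;
- a feature lies within $r$ of a region other than its own with probability $O(r^\kappa)$.

Then (C3)–(C5) hold with probability tending to one, for $m_0=\log^2N$, $\varphi(m)=\sqrt m$, and small $\tau$. So Theorem 1 applies whenever (C1) and (C2) hold given the features. The boundaries may be fractal.

**Example 3 (connected clusters).** Connected clusters are the natural target when $\mathcal E$ in (2) joins nearest neighbors.

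**Corollary 1.** *In the lattice model, fix $0<\kappa<1/d$. Consider the labelings whose clusters are connected in the lattice, have sizes at least $N/(4K)$, and are separated by at most $N^{1-\kappa}$ lattice edges.*

1. *If $d\le2$ and (C2) holds, the estimator (3), tuned with $\varphi(m)=\sqrt m$ and $m_0=2$, has (P1) and (P2).*
2. *If $d\ge3$ and $\beta_2^*$ is close enough to $\beta_1^*$, no procedure has (P1) and no procedure has (P2).*

## 6. Discussion

Under (C1)–(C4), what decides the oracle property is how much of its own cluster surrounds each observation. No regularity of the interface is needed beyond the count in (C4).

The results have several limitations. Theorem 1 concerns the screened estimator, and we make no claim about the reweighting iteration of Chu et al. (2020). Condition (C1) lets the covariates depend on the features, but it excludes a model with an intercept in which a feature is itself a covariate. The exponents in Section 4 were chosen for the proofs and are not suitable for realistic sample sizes.

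The algorithm also uses $\varphi$ and $m_0$. However, the single choice $\varphi(m)=\{m/\log(em)\}^{1/2}$, $m_0=\log^2N$ gives $W_N\to\infty$, and it covers all clusters whose thickness is at least a constant multiple of $\sqrt m$. A practical calibration, a growing number of clusters, and the best attainable variance when (1) fails are left open.

## Supplementary Materials

Throughout, $N$ is large. The constants $c,C>0$ depend only on the model, on $\varphi$, and on the constants in the conditions. Distances between features are in the maximum norm.

### S1. The Multiscale Statistic

Let $Z^0$ have iid Laplace coordinates with variance one, indexed by the slots. Since $|H_j'|\le1/20$, every $Y_I$ is increasing in every coordinate of $Z$.

**Lemma 1.** *Suppose $W_N\to\infty$.*

*(a) If $Z=Z^0$, every $Y_I$ has mean zero and variance at most $2$.*

*(b) Fix $\delta,C_0>0$. Let $S$ be a nonempty set of slots that meets at most $C_0|S|/\varphi(2^j)$ runs of level $j$, for each $j_0\le j\le J$. If $Z=Z^0+\delta1_S$, then some block meeting $S$ has $Y\ge h^{1/200}$, with probability tending to one uniformly in $S$.*

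*Proof.* By construction,
$$\sum_j\varepsilon_j^2\to0,\qquad\sum_{j\le J/2}\varepsilon_ja_j=W_N^{1/4}\to\infty. \tag{5}$$
Divergence of $W_N$ forces $\rho\ge1/2$. Hence $a_{j+1}/a_j\to1$ and $a_j=2^{-o(j)}$.

(a) Let $V_j,S_j,Q_j$ be the second, third, and fourth moments of $Y_I$ at level $j$. Then $V_0=1$, $S_0=0$, and $Q_0=6$. We show by induction that $V_j\le2$ and $Q_j\le40$.

Assume these bounds below level $j$, and write $X=X_I$. Then
$$\mathbb EX^2=V_{j-1},\qquad\mathbb EX^3=S_{j-1}/\sqrt2,\qquad\mathbb EX^4=(Q_{j-1}+3V_{j-1}^2)/2\le26.$$
Put $\Delta=Y_I-X=H_j(X)-\mathbb EH_j(X)$. Since $0\le H_j(t)\le\min(|t|,\varepsilon_jt^2)/20$, we have $\|\Delta\|_4\le\|X\|_4/10$ and $\|\Delta\|_2\le C\varepsilon_j$. Therefore $Q_j\le1.1^4\cdot26<40$, and by Cauchy–Schwarz
$$|S_j-S_{j-1}/\sqrt2|=|\mathbb E\,\Delta(Y_I^2+Y_IX+X^2)|\le C\varepsilon_j.$$
It follows that $|S_j|\le C\sum_{i\le j}2^{-(j-i)/2}\varepsilon_i$.

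Next, $|\psi(t)-t^2/2|\le|t|^3$ gives
$$V_j-V_{j-1}=2\,\mathbb EXH_j(X)+\mathbb E\Delta^2\le C\varepsilon_j(|S_{j-1}|+\varepsilon_j).$$
Summing and using $2\varepsilon_i\varepsilon_j\le\varepsilon_i^2+\varepsilon_j^2$ yields $V_j\le1+C\sum_i\varepsilon_i^2\le2$.

(b) *Gain at one run.* Let $X^0$ be the value of $X_I$ at $Z^0$, and let $X^0+D$ be its value at $Z^0+\delta1_S$. Then $D$ is bounded and nonnegative.

Each partial derivative of $X_I$ is a positive constant times a product of factors $1+H_i'(X_{I_i})$ over smaller runs $I_i$. These factors are positive and increasing in $Z$. Integrating along the segment from $Z^0$ to $Z^0+\delta1_S$ shows that $D$ is a nondecreasing function of $Z^0$.

Put $\mu_I=\mathbb ED=\mathbb EX_I$. Convexity gives
$$H_j(X^0+D)\ge H_j(X^0+\mu_I)+H_j'(X^0+\mu_I)(D-\mu_I).$$
By the inequality of Harris (1960), two nondecreasing square-integrable functions of independent variables have nonnegative covariance. So the last term has nonnegative mean, and
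$$\mathbb EY_I\ge\mu_I+F_j(\mu_I),\qquad F_j(t)=\mathbb E\{H_j(X^0+t)-H_j(X^0)\}. \tag{6}$$

The function $F_j$ is convex and $F_j(0)=0$. Suppose $\varepsilon_j>0$. From $|\psi'(t)-t|\le t^2$ and part (a), we get $F_j'(0)\ge-\varepsilon_j^2/10$. The function $\psi''$ is $1$-Lipschitz and is at least $2^{-3/2}>1/3$ on $[0,1]$. Since $\max_j\varepsilon_j\to0$, it follows that $F_j''\ge\varepsilon_j/60$ on $[0,1/\varepsilon_j]$. Using convexity beyond that interval, we obtain for all $t\ge0$
$$F_j(t)\ge t\Big\{\frac{\min(\varepsilon_jt,1)}{120}-\frac{\varepsilon_j^2}{10}\Big\}. \tag{7}$$

*Growth of the mean.* Let $N_j$ be the number of level-$j$ runs that meet $S$. Let $T_j$ be the sum of $\mathbb EY_I$ over these runs, and put $w_j=2^{j/2}T_j/(\delta|S|)$. Then $w_j=1$ for $j<j_0$.

For $j\ge j_0$, the average of $\mu_I$ over these runs is
$$\frac{T_{j-1}}{\sqrt2N_j}\ge\frac{\delta a_jw_{j-1}}{C_0}.$$
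Apply Jensen's inequality to (6), and then use (7). This gives
$$w_j\ge w_{j-1}\Big(1-\frac{\varepsilon_j^2}{10}\Big)\Big(1+\frac{\min(\delta\varepsilon_ja_jw_{j-1}/C_0,\,1)}{120}\Big).$$
Define $\bar w_j=w_j/\prod_{i\le j}(1-\varepsilon_i^2/10)$ and $t_j=\delta\varepsilon_ja_j/(2C_0)$. The product is at least $1/2$ by (5), so
$$\bar w_j\ge\bar w_{j-1}\{1+\min(t_j\bar w_{j-1},1)/120\}.$$
In particular, $\bar w_j$ is nondecreasing and at least one.

Fix $j_*$ such that $a_{j+1}/a_j\ge0.999$ for $j\ge j_*$. Then $t_{j+1}/t_j\ge120/121$ for $j\ge\max(j_0,j_*)$. Whenever $t_j\bar w_{j-1}<1$, we have
$$1/\bar w_{j-1}-1/\bar w_j\ge t_j/121.$$
The left sides sum to at most one. By (5), the sum of $t_j$ over $\max(j_0,j_*)\le j\le J/2$ tends to infinity. Hence $t_j\bar w_{j-1}\ge1$ for some $j$ in this range.

At that level $\bar w$ grows by a factor of at least $121/120$, so the same inequality holds at the next level, and at every later one. Thus
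$$w_J\ge\tfrac12(121/120)^{J/2}\ge h^{0.0059}. \tag{8}$$

*Concentration.* For all $0\le j\le J$ we have $N_j\le|S|2^{-j/2}h^{o(1)}$. For $j\ge j_0$ this follows from the hypothesis, and for $j<j_0$ from $N_j\le|S|$. Since $N_J\ge1$, also $|S|h^{-1/2}\ge h^{-o(1)}$.

Let $L_j$ be the sum of $\operatorname{var}Y_I$ over the level-$j$ runs meeting $S$. The map $X_I\mapsto Y_I$ is $1.05$-Lipschitz. Each such run has at most one half that misses $S$, and that half has variance at most $2$. Therefore
$$L_0=|S|,\qquad L_j\le0.56\,(L_{j-1}+2N_j).$$
Because $0.56<2^{-1/2}$, we get $L_J\le|S|h^{-1/2+o(1)}$. Together with $T_J=\delta w_J|S|h^{-1/2}$ and (8), this gives $L_J/T_J^2\to0$.

Different blocks are independent. By Chebyshev's inequality, the sum of $Y$ over the blocks meeting $S$ is at least $T_J/2$ with probability tending to one. In that event one of them has
$$Y\ge T_J/(2N_J)\ge w_Jh^{-o(1)}\ge h^{1/200}.\qquad\square$$

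### S2. Proof of Theorem 1

**Geometry.** By (C3), the number of slots per cell lies between $m_0$ and $Cm_0$. A run of level $j\ge j_0$ therefore lies in a box with all sides comparable to $(2^j/N)^{1/d}$. These boxes are disjoint, except that boundedly many runs may share one cell. For $j\ge j_0$ we obtain two facts.

- **(G1)** The features in a level-$j$ run are within $C(2^j/N)^{1/d}$ of each other.
- **(G2)** For $m\ge2^j$, the features in a ball of radius $(m/N)^{1/d}$ occupy at most $Cm/2^j$ runs of level $j$.

**Candidates.** The responses have uniformly bounded exponential moments. Hence $\max_i|y_i|\le C\log N$ with probability $1-O(1/N)$.

Consider a cube of Step 1 with $n'\ge h^6$ observations, all of label $k$. By Bernstein's inequality, the fold-$s$ score at $\beta_k^*$ has norm at most $C\sqrt{n'\log N}$. By Hoeffding's inequality and (C1), the Hessian of the loss has smallest eigenvalue at least $cn'$ on the unit ball around $\beta_k^*$. Each statement fails with probability $O(N^{-3})$. By convexity, the estimate then exists, is unique, and is within $\eta$ of $\beta_k^*$.

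Cubes with fewer than $h^6$ observations hold at most $N/h$ observations in total. A cube containing two labels has all its observations in $\partial$. So, with probability $1-O(1/N)$, all but $o(N/\log N)$ observations carry an estimate within $\eta$ of their own true vector.

Those estimates are popular, and every popular estimate is within $3\eta$ of a true vector. It follows that $\tilde K=K$ and, after renumbering, $\|\theta_k-\beta_k^*\|\le3\eta$ for all $k$.

**Comparison signs.** Let $g^*$ be the slot values of Step 2 computed with the true vectors. The derivatives of $q$ with respect to the coefficients are bounded by $C(1+|y|)$, and the integral in the definition of $g$ is Lipschitz in the coefficients. On the events above, therefore,
$$|g-g^*|\le C\eta\log N\le h^{-2}.$$
Define signs $z^-$ and $z^+$ by comparing $U$ with $g^*$ and with $g^*+2h^{-2}$, respectively. Then $z^-\le z\le z^+$. For fixed $s,k,u$, the triples $(z^-,z^+,E)$ are independent across slots. Both rejection rules are monotone in the signs, so it is enough to study $z^-$ and $z^+$.

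**The true candidate survives outside $\partial$.** Let $i\notin\partial$ and $k=c_i$. By (G1), all observations in the window of $i$ have label $k$. In the window, the $z^-$ are therefore fair signs and the $z^-E$ are Laplace variables.

Within a block, $z^+$ and $z^-$ differ somewhere with probability at most $1/h$. By Lemma 1(a), the statistic computed from $z^+$ reaches $h^{1/200}$ with probability at most $3h^{-1/100}$. By (G2), the window has at most $Ch^{1/200}$ blocks. So the first rule rejects with probability at most $(Ch^{-1/200})^{\log N}$.

The sum of $z^+$ over a block has mean $2/h$. By Hoeffding's inequality, the second rule rejects with probability at most $\exp(-c\log^2N)$. Both bounds are smaller than every power of $1/N$, so we may sum them over $i$, $s$, and $u$.

**Every false candidate is rejected everywhere.** Let $c_i=l\ne k$. Take the grid point nearest to the vector $u$ of (C2). Then $\mathbb Ez^-=0$ in empty slots and in slots of label $k$, while $\mathbb Ez^-\ge\mu:=1/(16A)$ in all other slots.

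If a sign $z$ has mean $\mu'\ge0$, then
$$P(zE>t)=\tfrac{1+\mu'}2e^{-\sqrt2t}\quad(t\ge0),\qquad P(zE\le t)=\tfrac{1-\mu'}2e^{\sqrt2t}\quad(t<0).$$
Hence $zE$ is stochastically larger than a Laplace variable shifted by $\log(1+\mu')/\sqrt2$. Put $\delta=\log(1+\mu)/\sqrt2$. For any $S\subset\mathcal G_l$, the vector $(z^-E)$ stochastically dominates $Z^0+\delta1_S$.

Let $r=(h/N)^{1/d}$ and $\mathcal D=\mathcal G_l\cap B_i(2^{-d}M)$. For $w\in\mathcal D$, let $S^{(t)}$ be the members of $\mathcal G_l$ within distance $tr$ of $v_w$. Since $1\le|S^{(t)}|\le N$, some integer $1\le t\le\log_2N+1$ satisfies $|S^{(t+1)}|\le2|S^{(t)}|$.

Fix $j_0\le j\le J$, and choose one member of $S^{(t)}$ from each level-$j$ run that meets $S^{(t)}$. By (C5), each chosen point has at least $\varphi(2^j)$ members of $S^{(t+1)}$ within distance $(2^j/N)^{1/d}$. By (G2), each member of $S^{(t+1)}$ is counted at most $C$ times. So $S^{(t)}$ meets at most $2C|S^{(t)}|/\varphi(2^j)$ runs of level $j$.

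Lemma 1(b) now applies. With probability at least $1/2$, some block meeting $S^{(t)}$ has $Y\ge h^{1/200}$. These blocks belong to the window of $i$, because $(M/h)^{1/d}$ exceeds every power of $\log N$. By (G1), their features lie within $r\log^2N$ of $v_w$. There are now two cases.

*Case 1: $\mathcal D$ contains at least $\log^2N$ points at mutual distances greater than $2r\log^2N$.* Their families of blocks are disjoint, hence independent. By Hoeffding's inequality, the first rule rejects except with probability $\exp(-c\log^2N)$.

*Case 2: it does not.* Then fewer than $\log^2N$ balls of radius $2r\log^2N$ cover $\mathcal D$. By (G2), $\mathcal D$ occupies at most $C(\log N)^{2d+2}$ blocks. By (C5),
$$|\mathcal D|\ge\varphi(2^{-d}M)\ge h^{1/2+1/400-o(1)}.$$
So one block in the window contains at least $\sqrt h\log^2N$ members of $\mathcal G_l$. The sum of $z^-$ over this block has mean at least $\mu\sqrt h\log^2N$. The second rule rejects except with probability $\exp(-c\log^4N)$.

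Taking union bounds, we conclude that with probability $1-O(1/N)$,
$$\mathcal R\supset\{1,\dots,N\}\setminus\partial\qquad\text{and}\qquad\|\tilde\beta_i-\beta^*_{c_i}\|\le3\eta\ \text{ for all }i\in\mathcal R. \tag{9}$$

**The convex program.** On the event (9), $\gamma_{ij}=0$ when $c_i\ne c_j$, and $\gamma_{ij}\ge h/(3N)$ when $c_i=c_j$. So (3) separates over the sets $\mathcal R_k=\mathcal R\cap\mathcal G_k$.

The set $\mathcal R_k$ differs from $\mathcal G_k$ by at most $N^{1-\tau}$ observations. With probability $1-O(1/N)$, its score at $\beta_k^*$ thus has norm at most $C\sqrt{N\log N}+CN^{1-\tau}\log N$, and its Hessian has smallest eigenvalue at least $cN$ on the unit ball around $\beta_k^*$. Hence $\sum_{\mathcal R_k}\ell_i$ has a unique minimizer $\hat\beta_{(k)}=\beta_k^*+o(1)$.

Put $r_i=\nabla\ell_i(\hat\beta_{(k)})$. Then $\sum_{\mathcal R_k}r_i=0$ and $\|r_i\|\le C\log N$. For any vectors $\beta_i$, convexity gives
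$$\sum_{\mathcal R_k}\{\ell_i(\beta_i)-\ell_i(\hat\beta_{(k)})\}\ge\sum_{\mathcal R_k}r_i^T\beta_i=\frac1{|\mathcal R_k|}\sum_{i<j\in\mathcal R_k}(r_i-r_j)^T(\beta_i-\beta_j).$$
We have $\|r_i-r_j\|/|\mathcal R_k|\le C(\log N)/N<\lambda_N\gamma_{ij}$. Every minimizer of (3) is therefore constant on $\mathcal R_k$, and so equals $\hat\beta_{(k)}$ there. The $K$ values are distinct. This proves part 1.

**Normality.** Put $e_i=-\nabla\ell_i(\beta^*_{c_i})$. Condition on all auxiliary variables and on the data of one fold. This determines which members of the other fold are retained, and their $e_i$ remain independent with mean zero. The sum of $e_i$ over the withheld members of $\mathcal G_k\cap\partial$ in that other fold thus has second moment at most $C|\partial|$.

Applying this to both folds and using (9), we get
$$\sum_{\mathcal R_k}e_i=\sum_{\mathcal G_k}e_i+o_P(\sqrt N).$$
The Hessians over $\mathcal R_k$ and $\mathcal G_k$ differ by $O(|\partial|)=o(N)$. On any shrinking neighborhood of $\beta_k^*$, both equal $\mathbf I_k+o_P(N)$. Expanding the score equations shows that both $\hat\beta_{(k)}$ and $\hat\beta_k^{\rm or}$ equal
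$$\beta_k^*+\mathbf I_k^{-1}\sum_{\mathcal G_k}e_i+o_P(N^{-1/2}).$$
Lyapunov's central limit theorem and independence between the clusters give part 2. $\square$

### S3. Proof of Theorem 2

Part 1 follows from Theorem 1. The lattice satisfies (C3), and by continuity (C1) and (C2) persist, with a larger $A$, under $O(N^{-1/2})$ changes of $\beta_1^*$.

For part 2, start from the following *baseline* labeling. Cluster 1 is the half $\mathcal G_1^0$ of the lattice with first coordinate above $1/2$. The other clusters are slabs along the first coordinate, with fixed dyadic rational widths of at least $1/(4K)$. Cluster 2 is adjacent to cluster 1.

Let $P_0$ be the baseline law. For $S\subset\mathcal G_1^0$, let $P_S$ be the law after $S$ is relabeled as cluster 2. Put
$$\chi=\mathbb E\int\frac{f(y\mid x^T\beta_2^*)^2}{f(y\mid x^T\beta_1^*)}\,d\nu(y)\in(1,\infty).$$

**Lemma 2.** *Let $S\subset\mathcal G_1^0$ be a random set whose size is deterministic and of exact order $\sqrt N$. Suppose that $\mathbb E\chi^{2|S\cap S'|}$ is bounded, where $S'$ is an independent copy of $S$. If a class contains the baseline and all the resulting relabelings, then no procedure has (P1) and none has (P2) for that class.*

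*Proof.* Let $\bar P$ be the average of $P_S$ over $S$. A limit statement that holds along every sequence of labelings holds uniformly, and hence also after this averaging.

Suppose (P1) holds. Take the reported cluster that has the largest intersection with $\mathcal G_1^0$, and let $\mathcal U$ be the rest of $\mathcal G_1^0$. For each $\epsilon>0$, the event $\{S\subset\mathcal U,\ |\mathcal U|\le\epsilon N\}$ has probability tending to one under the joint law of $S$ and the data.

Put $\Lambda_i=\mathbb E_S[1\{i\in S\}\,dP_S/dP_0]$. By independence of the observations,
$$\sum_i\mathbb E_0\Lambda_i^2=\mathbb E\big[|S\cap S'|\,\chi^{|S\cap S'|}\big]\le C.$$
By Cauchy–Schwarz, the probability of the event is at most
$$\frac1{|S|}\,\mathbb E_0\sum_i\Lambda_i1\{i\in\mathcal U,\ |\mathcal U|\le\epsilon N\}\le\frac{C\sqrt{\epsilon N}}{|S|}\le C\sqrt\epsilon .$$
This is a contradiction for small $\epsilon$.

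Now suppose (P2) holds. Put $n_1=N/2$ and
$$\zeta_N=\sqrt{n_1}(T_N-\beta_1^*),\qquad\Delta_N=n_1^{-1/2}\sum_{i\in\mathcal G_1^0}x_i\{y_i-b'(x_i^T\beta_1^*)\}.$$
Under the baseline labeling, the log likelihood ratio of $\beta_1^*+u/\sqrt{n_1}$ to $\beta_1^*$ is $u^T\Delta_N-u^T\Sigma u/2+o_P(1)$.

Let $(\zeta,\Delta)$ be any subsequential weak limit of $(\zeta_N,\Delta_N)$ under $P_0$. Its marginals are $N(0,\Sigma^{-1})$ and $N(0,\Sigma)$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the limit law of $\zeta_N$ under the shifted parameter is the law of $\zeta$ tilted by $\exp(u^T\Delta-u^T\Sigma u/2)$. So (P2) gives
$$\mathbb E\,\zeta\exp(u^T\Delta-u^T\Sigma u/2)=u\quad\text{for all }u.$$
Differentiating at zero shows that $\mathbb E\zeta\Delta^T$ is the identity matrix. Hence $\mathbb E\|\zeta-\Sigma^{-1}\Delta\|^2=0$, and $\zeta_N-\Sigma^{-1}\Delta_N\to0$ in $P_0$-probability.

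Since $\mathbb E_0(d\bar P/dP_0)^2=\mathbb E\chi^{|S\cap S'|}$ is bounded, the same convergence holds under $\bar P$. Pass to a subsequence along which $|S|/\sqrt{n_1}\to t>0$. Under $\bar P$, we then have $\Delta_N\to_dN(t\omega,\Sigma)$, where
$$\omega=\mathbb E\,x\{b'(x^T\beta_2^*)-b'(x^T\beta_1^*)\}.$$
Because $b'$ is strictly increasing, $(\beta_2^*-\beta_1^*)^T\omega>0$. So the limit of $\zeta_N$ under $\bar P$ has nonzero mean, which contradicts (P2). $\square$

**Construction of $S$.** Order the lattice points by repeated halving, as in Section 4, now with one point per slot. A run of level $j$ is contained in $B_i(2^{j+d})$ for each of its members $i$.

Since (1) fails, $\rho\le1/2$. Fix a large integer $j_1$ and assume $m_0\ge2^{j_1+d}$. For $j\ge j_1$, let $k_j$ be the smallest of $1,2,4,\dots$ that is at least $\varphi(2^{j+d+1})$. For $j<j_1$, put $k_j=\max(1,2^{j-j_1}k_{j_1})$.

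The numbers $o_j=k_j^2/2^j$ are summable. If $j_1$ is large, then $k_0=1$, each ratio $k_j/k_{j-1}$ equals $1$ or $2$, and $k_j\le2^{j-1}$ for $j\ge j_1$. Call $j$ *branching* if $k_j=2k_{j-1}$. Increasing $j_1$ if necessary, we have
$$\sum_{j\text{ branching}}o_{j-1}\le o_{j_1}+\sum_{j\ge j_1}o_j\le\frac1{\chi^2-1}. \tag{10}$$

Define a random $k_j$-subset of a level-$j$ run recursively. At level zero, take the single point. At a branching level, take independent copies in both halves. At any other level, take a copy in one half chosen by a fair coin.

For two independent such subsets, let $D_j$ be the expectation of $\chi^{2|S\cap S'|}-1$. Then $D_0=\chi^2-1$ and $o_0=1$. At a nonbranching level, $D_j$ and $o_j$ are both halved. At a branching level, $D_j=2D_{j-1}+D_{j-1}^2$ and $o_j=2o_{j-1}$, so
$$\frac{o_j}{D_j}\ge\frac{o_{j-1}}{D_{j-1}}-\frac{o_{j-1}}2 .$$
By (10), $D_j\le2(\chi^2-1)o_j$ for every $j$.

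Let $L$ be the first level with $k_L/2^L\le N^{-1/2}$. Then $k_L/2^L\ge N^{-1/2}/2$ and $2^L\ge\sqrt N$. Also $2^L\le4No_L=o(N)$.

Let $S$ be the union of independent copies of the random subset in all the level-$L$ runs of $\mathcal G_1^0$. Then $\sqrt N/4\le|S|\le\sqrt N/2$, and
$$\mathbb E\chi^{2|S\cap S'|}\le\exp(D_LN/2^{L+1})\le\exp(\chi^2-1).$$

It remains to check that the baseline and all relabelings belong to the class. The size requirement is clear. Condition (C4) holds because $\tau<1/(d+3)$ and
$$|\partial|\le CN^{1-(1-\tau)/d}+CN^{1/2+\tau}.$$
For (C5), take $m_0\le m\le N^\tau$ and choose $j$ with $2^{j+d}\le m<2^{j+d+1}$. Then $j_1\le j\le L$. The level-$j$ run containing $i$ lies in one slab, and it contains either $0$ or $k_j$ points of $S$. So at least $\min(k_j,2^j-k_j)=k_j\ge\varphi(m)$ of its members share the label of $i$. Lemma 2 completes the proof. $\square$

### S4. Verification of (C2) and the Examples

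**Condition (C2).** Write $f_l=f(y\mid x^T\beta_l^*)$. The matrix $\mathbf M_i$ with entries
$$\mathbb E_{i,l}\,q_k=\mathbb E\int\frac{f_lf_k}{\sum_mf_m}\,d\nu$$
is a Gram matrix.

If $K=2$, take $u_l=1$ and $u_k=-1$. The difference in (C2) is then $\mathbb E\int(f_l-f_k)^2/(f_l+f_k)\,d\nu$. By Cauchy–Schwarz, this is at least $c\,\mathbb E\{b'(x_i^T\beta_l^*)-b'(x_i^T\beta_k^*)\}^2$, which is bounded below by (C1).

For identically distributed covariates and linearly independent densities, $\mathbf M_i=\mathbf M$ is invertible. Choose $u$ so that $\mathbf Mu$ has entry zero at $k$ and equal positive entries elsewhere.

**Example 2.** Given $v_i$, the number of other points in $B_i(m)\cap\mathcal G_{c_i}$ is binomial with mean at least $cm/2$. The count in a dyadic cube of volume $m/N$ is binomial with mean at most $Cm$. For $m\ge\log^2N$, Chernoff bounds and a union bound over dyadic scales give (C3) and (C5). Finally,
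$$\mathbb E|\partial|\le CN^{1-(1-\tau)\kappa/d}=o(N^{1-\tau})$$
for small $\tau$, so Markov's inequality gives (C4).

**Proof of Corollary 1.** Suppose $d\le2$, and take $\tau=\kappa/3$. If $i\in\partial$, the box $B_i(N^\tau)$ contains an edge joining two clusters. Hence $|\partial|\le CN^{\tau+1-\kappa}$, which gives (C4). For $m\le N^\tau$, the cluster of $i$ contains a path from $i$ that leaves $B_i(m)$. This path has at least $m^{1/d}\ge\sqrt m$ points in $B_i(m)$, which gives (C5). Theorem 1 now yields part 1.

For $d\ge3$ we use unpredictable paths, introduced by Benjamini, Pemantle, and Peres (1998). The superposition of scales below adapts an idea of Häggström and Mossel (1998).

Number the layers of $\mathcal G_1^0$ by $t=1,\dots,n/2$, starting next to cluster 2. Put $\alpha=d/\{2(d-1)\}\le3/4$. For $0\le j\le\log_2n$, let $\Theta_j(t)$ interpolate linearly between independent uniform vectors in $[0,1]^{d-1}$, placed at the multiples of $2^j$. We call these vectors knots. Define
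$$\Gamma(t)=\sum_j2^{\alpha j}\Theta_j(t).$$
Then $\|\Gamma(t)\|_\infty\le Cn^\alpha$, and $\|\Gamma(t+1)-\Gamma(t)\|_\infty\le\sum_j2^{-j/4}<7$.

A *strand* occupies the cube $\lfloor\Gamma(t)\rfloor+\{0,\dots,7\}^{d-1}$ in layer $t$. It is connected and attached to cluster 2. Place independent strands in disjoint parallel tubes of width $Cn^\alpha$, leaving a margin of at least one lattice step in each tube. There is room for a number of tubes of exact order $n^{d/2-1}$.

The union $S$ of the strands has deterministic size of order $n^{d/2}=\sqrt N$. The rest of cluster 1 is connected, because $d-1\ge2$ and the margins join the layers. The number of edges between clusters is $O(N^{1-1/d})$. So the baseline and all relabelings belong to the class.

For two independent strands in one tube, let $\mathcal T=\{t:\|\Gamma(t)-\Gamma'(t)\|_\infty\le8\}$. The strands share at most $8^{d-1}|\mathcal T|$ points. We claim that for $t_1<\dots<t_k$,
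$$P(t_1,\dots,t_k\in\mathcal T)\le C^kn^{-d/2}\prod_{a<k}(t_{a+1}-t_a)^{-d/2}. \tag{11}$$

For $k=1$, the knot at zero of the top level has weight at least $n^\alpha/2$ in $\Gamma(t_1)$. Conditioning on all other knots gives the bound $Cn^{-\alpha(d-1)}=Cn^{-d/2}$.

For the inductive step, a gap of one needs no argument. For a larger gap, choose $j$ with $2^{j+1}\le t_{a+1}-t_a<2^{j+2}$. The level-$j$ knot nearest to $t_{a+1}$ has weight at least $2^{\alpha j}/2$ in $\Gamma(t_{a+1})$, and weight zero at all times up to $t_a$. Conditioning on all other knots gives a factor $C2^{-jd/2}$. This proves (11).

Put $\epsilon=\chi^{2\cdot8^{d-1}}-1$, which tends to zero as $\beta_2^*\to\beta_1^*$. Since $d\ge3$, the series $\sum_{t\ge1}t^{-d/2}$ converges. Expanding $(1+\epsilon)^{|\mathcal T|}$ over the subsets of $\mathcal T$ and using (11), we get for small $\epsilon$
$$\mathbb E(1+\epsilon)^{|\mathcal T|}\le1+n^{1-d/2}\sum_{k\ge1}(C\epsilon)^k\le1+Cn^{1-d/2}.$$
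Multiplying over the $O(n^{d/2-1})$ tubes shows that $\mathbb E\chi^{2|S\cap S'|}$ is bounded. Lemma 2 gives part 2. $\square$
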